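# Resolving the Ball-Homogeneity Problem via Anchor Coordinates for the Heat Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Riemannian manifold is *ball-homogeneous* if the volume of a small geodesic ball depends only on its radius. Whether such a manifold must be locally homogeneous is a question going back to work of Kowalski and Vanhecke in 1982. We answer it negatively in every dimension $n\ge10$. Our examples are closed and real-analytic, and their ball volumes are independent of the centre at *every* radius. All their points also have the same local spectral measure, so the theorem of Wang, Wyman and Xi on surfaces in which every point sounds the same fails in these dimensions. There are simply connected examples, and examples whose local isometry classes have dimension at most $2\log_2n$. The proof writes the heat kernel in terms of distances to a moving simplex of anchors, and then passes from diffusion to geodesic distance.

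## I. Introduction

Recognising a position from intrinsic measurements is a basic task in spectral geometry, shape analysis and graph learning. Two signatures of a point are in common use. The metric signature lists the volumes of the balls around the point. The spectral signature lists the squared values of the Laplace eigenfunctions there.

Both signatures are constant on a homogeneous space. The usual approach to the converse expands them at small radius or small time and examines the resulting curvature identities. These identities quickly become unmanageable, and they have given local homogeneity only in dimension two or under extra hypotheses.

**Motivation:** *If ball volumes, or local spectral measures, do not distinguish any two points of a connected Riemannian manifold, must the manifold be locally homogeneous?*

Our interest in the spectral signature comes from Yan, Xie, Liu and Wang [1]. To identify a node of a graph, they combine an invariant spectral encoding, a link between diffusion and shortest-path distance, and trilateration from $m+1$ anchors. In our examples, analogous ingredients make identification impossible. Each point carries its own $m+1$ anchors, and the heat kernel is governed by the distances to them. The anchor simplices of different points are congruent, although the local geometries are not isometric.

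**Outline & Primary Contributions:** Section II reviews earlier work and Section III fixes notation. Section IV proves the main theorem. Section V gives two further examples, and Section VI discusses what remains open. Our contributions are the following.

1. In every dimension $n\ge10$, we give a closed manifold on which both signatures are constant and no nonempty open subset is locally homogeneous.
2. We give simply connected examples, and examples whose local isometry classes have logarithmic dimension.
3. In dimension seven, we give a complete metric with constant heat kernel diagonal and nonconstant Ricci eigenvalues.

## II. Literature Review

### A. Ball-Homogeneous Spaces

Kowalski and Vanhecke introduced ball-homogeneous spaces in [2]. The question of their local homogeneity is discussed in [3], [4]. In dimension two, the first correction to the volume of a ball is a multiple of the Gauss curvature, so the answer is positive. It is also positive for semi-symmetric spaces [5] and other special classes [4]. Prüfer, Tricerri and Vanhecke [6] proved that constancy of *all* scalar curvature invariants implies local homogeneity. Ball volumes control only one combination of these invariants in each order.

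### B. Hearing a Location

Wyman and Xi [7] asked whether the local spectral measure determines a point up to isometry, and proved that it does for generic metrics. Wang, Wyman and Xi [8] studied the extreme case in which every point sounds the same. They showed that a closed surface with this property is homogeneous. For graphs the analogous implication fails, since walk-regular graphs need not be vertex-transitive [9].

### C. Isospectral Metrics from Torus Actions

Gordon [10] produced isospectral manifolds by comparing torus bundles one Fourier mode at a time. The method was applied to products of spheres and tori in [11], and Schueth [12] extended it to simply connected manifolds.

The closest earlier work is that of Szabó [13]. He used Clifford modules to construct isospectral metrics on $S^{4k-1}\times T^3$, one homogeneous and another locally inhomogeneous. Arias-Marco and Schueth [14] used these pairs to show that the D'Atri property is inaudible.

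### D. Limitations and Gap Analysis

Isospectrality concerns the integral of the heat kernel over the diagonal. The question of [8] concerns each diagonal value, and ball volumes require information off the diagonal. We know of no earlier counterexample to either question.

Our main family of metrics belongs to the constructions of [10]–[13]. With fibre $T^3$ and equal couplings it consists, up to normalisation, of Szabó's metrics. The new ingredient is the pointwise, off-diagonal identity of Proposition 8. From [1] we adapt the spectral encoding, and none of its statements is used as a lemma.

## III. Preliminaries

### A. Manifolds and Notations

Manifolds are connected and have no boundary. We write $d$ for geodesic distance, $B(x,r)$ for a ball, $\Delta\ge0$ for the Laplacian and $k_t$ for the kernel of $e^{-t\Delta}$. On a closed manifold with real orthonormal eigenfunctions $\phi_j$ and eigenvalues $\lambda_j$, put

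$$P_\lambda(x,w)=\sum_{\lambda_j=\lambda}\phi_j(x)\phi_j(w),\qquad\text{so that}\qquad k_t(x,w)=\sum_\lambda e^{-t\lambda}P_\lambda(x,w).\tag{1}$$

The **spectral encoding** of $x$ is $\Psi(x)=(P_\lambda(x,x))_{\lambda\ge0}$. It does not depend on the choice of signs or eigenbases. Every point *sounds the same* if $\Psi$ is constant.

### B. Framework for Identifiability

Two points lie in the same **local isometry class** if an isometry between neighbourhoods takes one to the other. A manifold is *locally homogeneous* if it has only one class.

Two pointed closed manifolds $(M,g,x)$ and $(M',g',y)$ **match** if there is a volume-preserving diffeomorphism $\Theta:M\to M'$ with $\Theta(x)=y$ and

$$k'_t(y,\Theta(w))=k_t(x,w)\qquad\text{for all }w\in M,\ t>0.\tag{2}$$

The map $\Theta$ need not be an isometry.

### C. Two Standard Formulas

*Varadhan's formula* [15], [16]. On a closed manifold, for all $x,w$,

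$$d(x,w)^2=\lim_{t\downarrow0}\bigl(-4t\ln k_t(x,w)\bigr).\tag{3}$$

*Ricci curvature of a torus bundle* [17, Ch. 9]. Let $g=\pi^*\check g+\sum_i\vartheta_i^2$ on a principal torus bundle. Here the $\vartheta_i$ are connection forms, with dual vertical fields $V_i$ and curvatures $d\vartheta_i=\pi^*\Omega_i$. For horizontal $X,Y$ and an orthonormal frame $(e_p)$ of the base,

$$\begin{aligned}
\operatorname{Ric}(X,Y)&=\operatorname{Ric}_{\check g}(X,Y)-\tfrac12\sum_i\langle\iota_X\Omega_i,\iota_Y\Omega_i\rangle,\\
\operatorname{Ric}(V_i,V_j)&=\tfrac14\sum_{p,q}\Omega_i(e_p,e_q)\,\Omega_j(e_p,e_q),\\
\operatorname{Ric}(V_i,X)&=\tfrac12(d^*\Omega_i)(X).
\end{aligned}\tag{4}$$

### D. Why Clifford Systems

A *Clifford system* on $\mathbb R^N$ is a tuple $J=(J_1,\dots,J_m)$ of skew-symmetric matrices with $J_iJ_j+J_jJ_i=-2\delta_{ij}I$. Two consequences of this relation drive the proof.

- For every unit vector $b$, the **anchors** $b,J_1b,\dots,J_mb$ are orthonormal.
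- For $a\in\mathbb R^m\setminus\{0\}$ and $J_a=\sum_ia_iJ_i$, the matrix $J_a/|a|$ is an orthogonal complex structure.

Each single $J_a$ therefore commutes with a group acting transitively on the unit sphere. The whole system need not.

## IV. Theoretical Analysis

### A. Main Result

**Theorem 1.** *Let $M=S^7\times T^{n-7}$ with $n\ge10$. Alternatively, let $M$ be the simply connected manifold $S^7\times(S^3)^3$, or its product with $S^h$ for some $h\ge2$. Arbitrarily $C^\infty$-close to a product of round and flat metrics, there are real-analytic metrics $g$ and $g'$ on $M$ with the following properties.*

*(i) (Geometric separation) The metric $g'$ is homogeneous, whereas no nonempty open subset of $(M,g)$ is locally homogeneous.*

*(ii) (Indistinguishability) For all $x,y\in M$, the pointed manifold $(M,g,x)$ matches both $(M,g,y)$ and $(M,g',y)$. Consequently $\Psi(x)$ and $\operatorname{vol}B(x,r)$, for every $r>0$, are independent of $x$ and are the same for $g$ and $g'$.*

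### B. Setup and Assumptions

We work with a general family, and verify the assumptions for explicit data in Section IV-E.

**Assumption 1.** $J$ is a Clifford system on $\mathbb R^N$, with $N\ge8$ and $m\ge3$.

**Assumption 2.** $(F,g_F)$ is closed and $\operatorname{Ric}_F=\kappa g_F$ with $\kappa\in\{0,2\}$. The torus $T^m=(\mathbb R/2\pi\mathbb Z)^m$ acts freely and isometrically on $F$, with pointwise orthonormal generators $V_1,\dots,V_m$. The group $\Gamma$ of isometries commuting with this action is transitive on $F$.

**Assumption 3.** The couplings are $\varepsilon_i=\delta\sqrt i$ for $1\le i\le m$, where $\delta>0$ is sufficiently small.

Let $(S,g_S)$ be the unit sphere of $\mathbb R^N$. Let $X_i(b)=J_ib$, which is a Killing field on $S$. Write $A_i$ and $\eta_i$ for the one-forms dual to $X_i$ and $V_i$. On $M=S\times F$ define

$$g_J=g_S+\Bigl(g_F-\sum_i\eta_i^2\Bigr)+\sum_i(\eta_i+\varepsilon_iA_i)^2.\tag{5}$$

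For $X\in TS$ put $\widehat X=X-\sum_i\varepsilon_iA_i(X)V_i$. The map $(X,Y)\mapsto\widehat X+Y$ is a linear isometry from the product metric $g_0=g_S+g_F$ to $g_J$. It has determinant one, so

$$\operatorname{vol}_{g_J}=\operatorname{vol}_{g_0}.\tag{6}$$

*Remarks on the assumptions.* Assumption 2 holds with $\kappa=0$ for a product of at least $m$ unit circles. It holds with $\kappa=2$ for $(S^3)^m$ with the Hopf action on each factor, because $U(2)^m\subseteq\Gamma$. In the latter case we may add a factor $S^h$, $h\ge2$, scaled to have Ricci constant $2$. Assumption 3 is needed only for part (i).

### C. Curvature Tools (for part (i))

Put $s=N-2$ and $\rho=s-2|\varepsilon|^2$, where $|\varepsilon|^2=\sum_i\varepsilon_i^2$. Define

$$\mathcal D=\{\widehat X:X\perp X_1,\dots,X_m\},\qquad\mathcal K=\{Y\in TF:Y\perp V_1,\dots,V_m\}.$$

Then $TM$ is the orthogonal sum of $\mathcal D$, $\mathcal K$ and the $m$ planes with orthonormal bases $(V_i,\widehat X_i)$.

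**Lemma 2.** *The Ricci endomorphism of $g_J$ preserves this decomposition. It equals $\rho$ on $\mathcal D$ and $\kappa$ on $\mathcal K$. On the $i$-th plane its matrix is*

$$C_i=\begin{pmatrix}\kappa+s\varepsilon_i^2&s\varepsilon_i\\ s\varepsilon_i&\rho+2\varepsilon_i^2\end{pmatrix}.$$

*Proof.* Apply (4) over the Riemannian product $S\times(F/T^m)$, with $\Omega_i=\varepsilon_i\,dA_i+d\eta_i$. The two summands live on different factors, so each expression in (4) splits into a contribution from $S$ and a contribution from $F$. By (4) for $F\to F/T^m$, the latter is $\operatorname{Ric}_F=\kappa g_F$.

On $S$ we have $\operatorname{Ric}_S=s\,g_S$ and $dA_i(X,Y)=2\langle J_iX,Y\rangle$. The component of $J_iX$ along the normal $b$ is $-A_i(X)$. Hence

$$\langle\iota_XdA_i,\iota_YdA_j\rangle=4\bigl(\langle J_iX,J_jY\rangle-A_i(X)A_j(Y)\bigr).$$

Taking $X=Y=e_p$ and summing over an orthonormal frame of $S$ gives $4(N-1)\delta_{ij}-4\delta_{ij}=4s\delta_{ij}$. Since $X_i$ is Killing, $d^*dA_i=2\operatorname{Ric}_S(X_i,\cdot)=2sA_i$. Substitution in (4) yields

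$$\begin{aligned}
\operatorname{Ric}(\widehat X,\widehat Y)&=\rho\langle X,Y\rangle+2\sum_i\varepsilon_i^2A_i(X)A_i(Y),\\
\operatorname{Ric}(V_i,V_j)&=(\kappa+s\varepsilon_i^2)\delta_{ij},\\
\operatorname{Ric}(V_i,\widehat X)&=s\varepsilon_iA_i(X).
\end{aligned}$$

Entries involving $\mathcal K$ receive only the contribution from $F$. ∎

**Lemma 3.** *For small $\delta>0$, the numbers $\kappa$, $\rho$ and the $2m$ eigenvalues of $C_1,\dots,C_m$ are pairwise distinct.*

*Proof.* Since $s\ge6$, we have $\rho>\kappa$ for small $\delta$. Let $\alpha_i^-<\alpha_i^+$ be the eigenvalues of $C_i$. The entries of $C_i$ are positive and strictly increasing in $i$. By the Perron–Frobenius theorem,

$$\rho<\alpha_1^+<\dots<\alpha_m^+.$$

Computing $\det(C_i-\kappa I)$ gives

$$\kappa-\alpha_i^-=\frac{s\,\varepsilon_i^2\,(\kappa+2|\varepsilon|^2-2\varepsilon_i^2)}{\alpha_i^+-\kappa}>0.$$

As $\delta\to0$, every denominator tends to $s-\kappa>0$. Put $L=m(m+1)/2$. For $i\ne j$, the ratio $(\kappa-\alpha_i^-)/(\kappa-\alpha_j^-)$ tends to $i/j$ if $\kappa=2$, and to $i(L-i)/(j(L-j))$ if $\kappa=0$. Neither limit is $1$, because $i+j<L$ when $m\ge3$. So the $\alpha_i^-$ are distinct for small $\delta$. ∎

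**Proposition 4.** *Let $Z_J$ be the group of orthogonal matrices commuting with every $J_i$. Then $Z_J\times\Gamma$ acts isometrically on $(M,g_J)$. Every local isometry class is a union of at most $4^m$ sets of the form $(Z_Jb)\times F$.*

*Proof.* The group $Z_J\times\Gamma$ preserves every term of (5), and its orbits are the sets $(Z_Jb)\times F$.

Unit eigenvectors of the constant matrices $C_i$ define $2m$ smooth vector fields $E_i^\pm$ on $M$. By Lemmas 2 and 3, a local isometry $\varphi$ with connected domain preserves $\mathcal K$ and sends each of these fields to itself or its negative. This assigns one of $4^m$ sign patterns to $\varphi$.

Suppose that all signs are positive. Then $\varphi$ preserves every $V_i$ and every $\widehat X_i$. It therefore preserves $TF=\mathcal K\oplus\operatorname{span}(V_i)$ and its orthogonal complement $\{\widehat X\}$. On a small connected product neighbourhood, the $S$-component of $\varphi(b,f)$ is thus a function $\bar\varphi(b)$ of $b$ alone, and

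$$d\varphi(\widehat X)=\widehat{d\bar\varphi(X)}.$$

It follows that $\bar\varphi$ is a local isometry of the round sphere preserving each $X_i$. Such a map is the restriction of some $R\in O(N)$. We have $RJ_ib=J_iRb$ for $b$ in an open subset of $S$, and this subset spans $\mathbb R^N$. Hence $R\in Z_J$, and $\varphi$ keeps each point in its $(Z_J\times\Gamma)$-orbit.

Finally, let $\varphi_1,\varphi_2$ be local isometries defined near $x$ with the same sign pattern. All signs of $\varphi_2\varphi_1^{-1}$ are positive, so $\varphi_1(x)$ and $\varphi_2(x)$ lie in the same orbit. The class of $x$ therefore consists of at most $4^m$ orbits. ∎

### D. Anchor Coordinates for the Heat Kernel (for part (ii))

**Lemma 5 (From diffusion to distance).** *If $\Theta$ is a matching as in (2), then for all $w$ and $\lambda$,*

$$d'(y,\Theta(w))=d(x,w),\qquad P'_\lambda(y,\Theta(w))=P_\lambda(x,w).$$

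*In particular, $\Psi'(y)=\Psi(x)$ and $\operatorname{vol}B'(y,r)=\operatorname{vol}B(x,r)$ for every $r>0$.*

*Proof.* The first identity follows from (3). It shows that the volume-preserving map $\Theta$ takes $B(x,r)$ onto $B'(y,r)$. The second follows from (1) and the uniqueness of the coefficients of a convergent Dirichlet series. Taking $w=x$ gives the claim about $\Psi$. ∎

For $a\in\mathbb R^m$, put $X_a=\sum_ja_jX_j$ and

$$L_a=\Delta_S+2\mathrm iX_a+|a|^2.$$

This is a self-adjoint elliptic operator on $S$. Let $p_t^{J,a}$ be the smooth kernel of $e^{-tL_a}$.

For $\mu\in\mathbb Z^m$, let $\Pi_\mu$ be the orthogonal projection onto the functions satisfying $V_jv=\mathrm i\mu_jv$ for all $j$. Let $h_t^\mu$ be the kernel of $e^{-t\Delta_F}\Pi_\mu$ on $F$. It is $\Gamma$-invariant and does not involve $J$.

**Lemma 6.** *With $a(\mu)=(\varepsilon_j\mu_j)_{j=1}^m$, the heat kernel of $g_J$ is given at every pair of points by*

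$$k_t\bigl((b,f),(w,e)\bigr)=\sum_{\mu\in\mathbb Z^m}p_t^{J,a(\mu)}(b,w)\,h_t^\mu(f,e).\tag{7}$$

*Proof.* The forms $A_j$ are pointwise orthonormal. For a real function $u$, we therefore have

$$\begin{aligned}
|du|^2_{g_J}&=\Bigl|d_Su-\sum_j\varepsilon_j(V_ju)A_j\Bigr|^2+|d_Fu|^2\\
&=|du|_{g_0}^2-2\sum_j\varepsilon_j(X_ju)(V_ju)+\sum_j\varepsilon_j^2(V_ju)^2.
\end{aligned}$$

The fields $X_j$ and $V_j$ commute and preserve the volume (6). Integration by parts gives

$$\Delta=\Delta_S+\Delta_F+2\sum_j\varepsilon_jX_jV_j-\sum_j\varepsilon_j^2V_j^2.\tag{8}$$

This operator commutes with $\Pi_\mu$, and on the range of $\Pi_\mu$ it equals $L_{a(\mu)}\otimes1+1\otimes\Delta_F$. So the $\mu$-th term of (7) is the kernel of $\Pi_\mu e^{-t\Delta}$.

That kernel is also the $\mu$-th Fourier coefficient of the smooth function $\tau\mapsto k_t((b,\tau\cdot f),(w,e))$ on $T^m$. Its Fourier series converges absolutely, and evaluation at $\tau=0$ gives (7). ∎

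For $b,w\in S$, define the **anchor-distance vector**

$$\mathbf d^J_b(w)=\bigl(|w-b|,\ |w-J_1b|,\ \dots,\ |w-J_mb|\bigr).$$

**Lemma 7 (Trilateration).** *Let $J,J'$ be Clifford systems with the same $N$ and $m$. If $\mathbf d^J_b(w)=\mathbf d^{J'}_c(w')$, then*

$$p_t^{J,a}(b,w)=p_t^{J',a}(c,w')\qquad\text{for all }a\in\mathbb R^m,\ t>0.$$

*Proof.* *Step 1: Linearization.* For unit vectors, $|w-v|^2=2-2\langle v,w\rangle$. The hypothesis thus gives $\langle b,w\rangle=\langle c,w'\rangle$. By linearity in $a$, it also gives $\langle J_ab,w\rangle=\langle J'_ac,w'\rangle$ for every $a$.

*Step 2: An isometry for each $a$.* We find $U\in O(N)$ with

$$UJ_a=J'_aU,\qquad Ub=c,\qquad Uw=w'.$$

For $a=0$ this requires only $\langle b,w\rangle=\langle c,w'\rangle$. For $a\ne0$, consider the complex structures $K=J_a/|a|$ and $K'=J'_a/|a|$. By Step 1 there are real numbers $\beta,\gamma$ such that

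$$w=\beta b+\gamma Kb+w_0,\qquad w'=\beta c+\gamma K'c+w'_0,$$

with $w_0\perp b,Kb$ and $w_0'\perp c,K'c$. Both remainders have squared length $1-\beta^2-\gamma^2$.

Extend $b$, together with $w_0/|w_0|$ if $w_0\ne0$, to a unitary basis of $(\mathbb R^N,K)$. Do the same with $c$ and $w_0'$ in $(\mathbb R^N,K')$. The complex-linear map taking the first basis to the second is the required $U$.

*Step 3: Invariance.* The map $U$ is an isometry of $S$ taking $X_a$ to $X'_a$. It intertwines $L_a$ and $L_a'$, so $p_t^{J',a}(Ub,Uw)=p_t^{J,a}(b,w)$. ∎

**Proposition 8.** *Let $J,J'$ be Clifford systems with the same $N$ and $m$, possibly equal. Use the same fibre and the same arbitrary real couplings for both. Then $(M,g_J,x)$ matches $(M,g_{J'},y)$ for all $x,y\in M$.*

*Proof.* Write $x=(b,f)$ and $y=(c,f')$. Both sets of anchors are orthonormal, so there is $R\in O(N)$ with

$$Rb=c,\qquad RJ_ib=J'_ic\quad(1\le i\le m).$$

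Hence $\mathbf d^{J'}_c(Rw)=\mathbf d^J_b(w)$ for every $w\in S$. Choose $\sigma\in\Gamma$ with $\sigma f=f'$, and put $\Theta(w,e)=(Rw,\sigma e)$. Then $\Theta(x)=y$, and $\Theta$ preserves volume by (6).

For every $\mu$, Lemma 7 and the $\Gamma$-invariance of $h_t^\mu$ give

$$p_t^{J',a(\mu)}(c,Rw)\,h_t^\mu(f',\sigma e)=p_t^{J,a(\mu)}(b,w)\,h_t^\mu(f,e).$$

Summing over $\mu$ with (7) proves (2). ∎

### E. Proof of Theorem 1

**Step 1: The data.** Identify $\mathbb R^8$ with $\mathbb H^2$, and let $q_1,q_2,q_3$ be the standard imaginary quaternion units. Define two Clifford systems by

$$J_i(u,v)=(q_iu,-q_iv),\qquad J'_i(u,v)=(q_iu,q_iv).$$

Take $F=T^{n-7}$, $(S^3)^3$ or $(S^3)^3\times S^h$, as in the remarks of Section IV-B. Assumptions 1 and 2 hold with $N=8$ and $m=3$. Put $g=g_J$ and $g'=g_{J'}$. These metrics are real-analytic and converge smoothly to $g_0$ as $\delta\to0$.

**Step 2: The metric $g'$ is homogeneous.** Right multiplication of the row vector $(u,v)$ by $Sp(2)$ commutes with every $J'_i$ and is transitive on $S^7$. So $Z_{J'}\times\Gamma$ is a transitive group of isometries.

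**Step 3: The metric $g$ is nowhere locally homogeneous.** Since $q_1q_2q_3=-1$, we have $J_1J_2J_3(u,v)=(-u,v)$. Every element of $Z_J$ therefore preserves the function

$$\chi(b)=\langle J_1J_2J_3b,b\rangle=|v|^2-|u|^2,\qquad b=(u,v)\in S^7.$$

By Proposition 4, $\chi$ takes at most $64$ values on each local isometry class. It takes infinitely many values on every nonempty open set. Hence no class contains such a set, which completes the proof of (i).

**Step 4: The signatures are constant.** Apply Proposition 8 to the pairs $(J,J)$ and $(J,J')$, and then apply Lemma 5. This proves (ii). ∎

### F. Quantitative Inhomogeneity

Larger Clifford systems make the local isometry classes much smaller.

**Theorem 9.** *Let $k\ge1$ and $n=16^k-1+8k$. There is a closed real-analytic $n$-manifold on which $\Psi$ and all ball volumes are independent of the point, and every local isometry class is a finite union of tori of dimension $8k\le2\log_2n$.*

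*Proof.* Put $m=8k$ and $N=16^k$. The real Clifford algebra on $m$ anticommuting generators of square $-1$ is the full algebra of real $N\times N$ matrices [18, Ch. I, §4]. Choose an inner product on $\mathbb R^N$ invariant under the finite group generated by these generators. They are then orthogonal with square $-I$, so they form a Clifford system $J$.

A matrix commuting with $J$ is scalar, so $Z_J=\{\pm I\}$. Take $F=T^m$. By Proposition 4, each local isometry class is a finite union of fibres $\{b\}\times T^m$. Proposition 8 and Lemma 5 show that both signatures are constant. Finally, $m=2\log_2N\le2\log_2n$. ∎

## V. Further Examples and Analysis

### A. Truncated Spectral Embeddings

A measure on Euclidean space is *uniformly distributed* if balls of equal radius centred on its support have equal mass. Laurain and Petrache [19] showed that such a measure is homogeneous when its support is connected and one-dimensional. The truncated diffusion embedding used in [1] turns Theorem 1 into a contrasting example.

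**Corollary 10.** *Let $(M,g)$ be as in the proof of Theorem 1, and fix $t>0$. For large $\Lambda$, the map $\Phi=(e^{-t\lambda_j}\phi_j)_{0<\lambda_j\le\Lambda}$ is an embedding and $\nu=\Phi_*\operatorname{vol}$ is uniformly distributed. The Euclidean isometries preserving $\nu$ are not transitive on its connected support.*

*Proof.* By (8), $\Delta$ commutes with $\Delta_S+\Delta_F$. Both operators have finite-dimensional eigenspaces, so their eigenfunctions have the same linear span. This span is the algebra of polynomials in the ambient coordinates $u_p$ of the sphere and circle factors.

Choose $\Lambda$ so that all $u_p$ and $u_pu_q$ lie in the sum $\mathcal E$ of the eigenspaces with $\lambda\le\Lambda$. Each $u_p$ is then an affine function of $\Phi$, so $\Phi$ is an embedding. Moreover,

$$|\Phi(x)-\Phi(w)|^2=\sum_{0<\lambda\le\Lambda}e^{-2t\lambda}\bigl(P_\lambda(x,x)+P_\lambda(w,w)-2P_\lambda(x,w)\bigr).$$

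The diagonal terms are constant. By Lemma 5, this expression is unchanged when a matching replaces $(x,w)$ by $(y,\Theta(w))$. So $\nu$ is uniformly distributed.

A Euclidean isometry preserving $\nu$ fixes its barycentre $0$ and commutes with its second-moment matrix $\operatorname{diag}(e^{-2t\lambda_j})$. It thus induces a diffeomorphism $\varphi$ of $M$ whose pullback preserves each eigenspace in $\mathcal E$. In particular, $\varphi^*$ commutes with $\Delta$ on $\mathcal E$. The identity

$$2g(du_p,du_q)=u_p\Delta u_q+u_q\Delta u_p-\Delta(u_pu_q)$$

now shows that $\varphi$ is an isometry of $g$, since the $du_p$ span every cotangent space. By Theorem 1(i), such maps do not act transitively. ∎

### B. A Seven-Dimensional Example

The local spectral question has a counterexample in lower dimension, and its inhomogeneity is already visible in the Ricci eigenvalues.

**Theorem 11.** *There is a real-analytic metric on $T^7$ with nonconstant Ricci eigenvalues whose lift to $\mathbb R^7$ has $k_t(x,x)$ independent of $x$ for every $t>0$. In particular, all its local heat invariants are constant.*

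*Proof.* Use coordinates $(z,w,\theta)\in\mathbb R\times\mathbb C^2\times\mathbb C$, and write $^*$ for conjugate transpose. Put

$$q(z)=\binom{\cos z}{\sin z}+\mathrm i\binom{\cos2z}{\sin2z},\qquad g=dz^2+|dw|^2+|d\theta+q(z)^*dw|^2.$$

This metric descends to $T^7$, so it is complete. Its volume is Lebesgue measure.

*Step 1: The diagonal.* The Fourier transform in $(w,\theta)$ decomposes $\Delta$ into the operators

$$H_{\xi,\mu}=-\partial_z^2+W_{\xi,\mu}(z),\qquad W_{\xi,\mu}(z)=|\xi-\mu q(z)|^2+|\mu|^2,$$

for $(\xi,\mu)\in\mathbb C^2\times\mathbb C$. Since $|q|^2=2$, we have $W_{\xi,\mu}\ge(|\xi|^2+|\mu|^2)/5$. The kernel of $e^{-tH_{\xi,\mu}}$ is therefore bounded by $(4\pi t)^{-1/2}e^{-t(|\xi|^2+|\mu|^2)/5}$. Fourier inversion gives, at $x=(z,w,\theta)$,

$$k_t(x,x)=(2\pi)^{-6}\iint e^{-tH_{\xi,\mu}}(z,z)\,d\xi\,d\mu.\tag{9}$$

Let $O_\tau$ be the real-linear isometry of $\mathbb C^2$ that rotates real parts by $\tau$ and imaginary parts by $2\tau$. Then $q(z+\tau)=O_\tau q(z)$. For $\mu\ne0$, the substitution $\xi'=\mu O_\tau(\xi/\mu)$ preserves Lebesgue measure and satisfies $W_{\xi',\mu}(z+\tau)=W_{\xi,\mu}(z)$. Hence (9) is independent of $z$. The local heat invariants are the coefficients of its small-time expansion, so they are constant too.

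*Step 2: The curvature.* Apply (4) over the flat base with coordinates $(z,w)$. The curvature form in the vertical direction $\mu\in\{1,\mathrm i\}$ is $dz\wedge\operatorname{Re}((\mu q')^*dw)$. Direct differentiation gives

$$|q'|^2=5,\qquad|q''|^2=17,\qquad q'^*q''=-6\mathrm i\sin z.$$

By (4), the Ricci endomorphism equals $-5$ on $\partial_z$. On the orthogonal complement, identified with $\mathbb C^2\oplus\mathbb C$, it is the Hermitian matrix

$$\frac12\begin{pmatrix}-q'q'^*&-q''\\-q''^*&5\end{pmatrix}.$$

The complex determinant of this matrix is

$$\frac{|q'|^2|q''|^2-|q'^*q''|^2}{8}=\frac{85-36\sin^2z}{8},$$

which is not constant. ∎

## VI. Conclusions and Limitations

Ball-homogeneity does not imply local homogeneity in any dimension $n\ge10$. The implication fails even for closed analytic manifolds whose ball volumes and local spectral measures all agree with those of a homogeneous space.

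### A. Technical Discussions

The proof uses two different orthogonal maps. The map $U$ of Lemma 7 intertwines one Fourier mode, but it depends on that mode and on the target point. The map $R$ of Proposition 8 only aligns the anchors, and it serves all modes and targets at once. Trilateration allows $R$ to replace $U$. This yields a single volume-preserving map that carries one distance function to another without being an isometry.

### B. Existing Limitations

We do not settle ball-homogeneity, or the question of [8] for closed manifolds, in dimensions $3$ to $9$. Theorem 11 makes no claim about ball volumes or about the global spectral encoding of $T^7$. We also do not address the narrower question of whether D'Atri spaces are locally homogeneous [3].

### C. Future Extensions

All our closed examples carry an isometric torus action. It would be interesting to know whether a ball-homogeneous manifold can have no nonzero local Killing field, and whether a locally inhomogeneous one can be Einstein.
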